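\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\newcommand{\mypara}[1]{\smallskip\noindent\textbf{#1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\opt}{\mathrm{opt}}

\title{The Price of Power Control by Local Broadcast\\ in Conflict Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halld\'orsson and Tonoyan showed that, in fading metrics, choosing the power of each wireless link from its length alone lengthens an optimal SINR schedule by a factor of $O(\log\log\Delta)$, where $\Delta$ is the ratio of the extreme link lengths. Their proof represents interference by a conflict graph $\cG_\gamma^\delta$. We ask whether links can choose better powers by talking to their neighbors in that graph.

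Suppose that each link knows its neighbors and broadcasts to them for $t$ rounds, with logarithmic-size messages, before it fixes its power. For every fixed $\delta<1$, we prove that the best schedule for the resulting powers can exceed the optimum by a factor of
\[
\Omega\left(\log\left(2+\frac{\log\Delta}{\log (t+2)}\right)\right).
\]
This holds on the line, even with coordinates, shared randomness and unlimited computation. Thus $2^{(\log\Delta)^{0.99}}$ rounds give no asymptotic gain over oblivious power. We prove a matching upper bound in $\mathbb{R}^m$ for path-loss exponent $\alpha>m$ and $\delta>\alpha/(2\alpha-m)$, with unlimited local computation and centrally assigned slots. In this range, powers computed from one-hop neighborhoods cost a factor of $\Theta(\log\log\Delta)$, while two-hop neighborhoods give a constant.
\end{abstract}

\section{Introduction}

A wireless schedule gives each link a time slot and a transmission power. In the SINR model, the best power for a link may depend on the whole network. The usual alternative is an \emph{oblivious} power, which is a function of the length of the link. Halld\'orsson and Tonoyan~\cite{price} showed that the price of this restriction is $\Theta(\log\log\Delta)$ in fading metrics, where $\Delta$ is the ratio of the longest to the shortest link length.

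Oblivious power is only the most extreme kind of local power control, since a link could also look at its surroundings and exchange messages. The same paper supplies a natural notion of surroundings. It shows that a conflict graph $\cG_\gamma^\delta$ accounts for all significant interference, and it sketches a distributed algorithm based on local broadcast in that graph. Since the loss of $\log\log\Delta$ arises on the edges of this graph, one may hope to avoid it by negotiating along them. We determine how much negotiation this takes.

\mypara{Problem formulation}
In a \emph{$t$-round protocol}, each link starts out knowing its neighbors in $\cG_\gamma^\delta$, broadcasts one word to them in each of $t$ rounds, and then outputs a power. The links are then scheduled optimally for these powers. The \emph{price} of the protocol is the worst ratio between the length of this schedule and the optimum with unrestricted power control. Computation and slot assignment are free, so the price measures only the loss caused by missing information.

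\mypara{Related Work}
Moscibroda and Wattenhofer~\cite{MW} showed that uniform and linear power can lose a factor of $\Omega(\log\Delta)$. Fangh\"anel et al.~\cite{FKRV} and Halld\'orsson~\cite{H12} gave lower bounds for other oblivious schemes, which are of order $\log\log\Delta$ for the standard ones. Matching upper bounds were proved for capacity in~\cite{HHMW} and for scheduling in~\cite{price}, and a similar lower bound holds for aggregation~\cite{aggr}. These lower bounds all use that the power of a link stays the same when the adversary changes the rest of the instance. That property fails as soon as links can see each other.

With global knowledge, Kesselheim~\cite{K11} approximates capacity within a constant. Conflict graphs give an $O(\log^*\Delta)$-approximation for scheduling~\cite{stoc}; see also~\cite{sketches}.

\mypara{Further Related Work}
Lotker et al.~\cite{LPPP} and Dams et al.~\cite{DHK} analyze distributed processes that converge to feasible powers. There, links react to feedback from the channel, to which all other links contribute. Aggarwal et al.~\cite{AAS} study the information-theoretic capacity of interference networks whose nodes know a bounded number of hops. We know of no earlier trade-off between communication in the conflict graph and the price of power control.

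\mypara{Our Results}
Throughout, logarithms are binary unless marked otherwise, and
\[
\lambda=\lambda(\Delta,t)=\log\left(2+\frac{\log\Delta}{\log(t+2)}\right).
\]
Our main result is that every $t$-round protocol has price $\Omega(\lambda)$, for every fixed $\delta<1$ (Thm.~\ref{T:lower}). The hard instances lie on a line and can be scheduled in one slot. Hence the bound of~\cite{price} cannot be improved to $o(\log\log\Delta)$ unless $t\ge 2^{(\log\Delta)^{1-o(1)}}$, and a constant price requires $t=\Delta^{\Omega(1)}$. The theorem concerns information carried by the edges of $\cG_\gamma^\delta$. It does not cover links that measure interference from non-neighbors.

We also give a protocol of price $O(\lambda)$ for all instances in $\mathbb{R}^m$, when $\alpha>m$ and $\delta>\alpha/(2\alpha-m)$ (Thm.~\ref{T:upper}). In this range the price is therefore $\Theta(\lambda)$ for every $t$. Without a limit on message size, one hop of knowledge is asymptotically no better than none, and two hops give a constant price (Cor.~\ref{C:hops}).

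\mypara{Roadmap}
Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:lower} proves the lower bound and Sec.~\ref{sec:upper} the upper bound. Sec.~\ref{sec:note} explains the condition on $\delta$.

\section{Model and Definitions}\label{sec:model}

\mypara{Links and Feasibility}
An instance is a set $L$ of $n$ links in $\mathbb{R}^m$. Link $i$ has two \emph{nodes}, a sender $s_i$ and a receiver $r_i$, and has length $l_i=|s_i-r_i|\in[1,\Delta]$. Let $d(i,j)$ be the least distance between a node of $i$ and a node of $j$. Fix $\alpha>m$ and $\beta>1$. Under positive powers $P$, the \emph{affectance} of $j$ on $i\ne j$ is
\[
a_P(j,i)=\frac{P(j)\,l_i^\alpha}{P(i)\,|s_j-r_i|^\alpha}.
\]
A set $S$ is \emph{$p$-$P$-feasible} if $\sum_{j\in S\setminus\{i\}}a_P(j,i)\le 1/p$ for all $i\in S$. It is \emph{$P$-feasible} if this holds with $p=\beta$, and \emph{feasible} if it is $P$-feasible for some $P$. Let $\opt(L)$ and $\opt_P(L)$ be the least numbers of feasible and of $P$-feasible sets, respectively, that partition $L$. Powers are unbounded, so we omit noise: it can be absorbed by scaling, at a constant-factor cost.

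\mypara{Conflict Graphs}
Fix $\gamma\ge1$ and $\delta\in(0,1)$. As in~\cite{price}, two links with $l_i\ge l_j$ are adjacent in $\cG_\gamma^\delta$ if $d(i,j)\le\gamma\, l_i^\delta l_j^{1-\delta}$. Hidden constants depend only on $m,\alpha,\beta,\gamma,\delta$.

\mypara{Protocols}
Each link initially knows $n$, $\Delta$, $t$, and the identifier, sender and receiver of itself and of each neighbor in $\cG_\gamma^\delta$. In each of $t$ rounds it broadcasts a \emph{word} of $\lceil\log(n+1)\rceil$ bits, which all its neighbors receive without collisions. It then outputs its power $P(i)$. The price of the protocol is $\sup_L\opt_P(L)/\opt(L)$, taken in expectation over the coins if the protocol is randomized.

\mypara{Known Tools}
Put $\gamma_0=\min\{1,\beta^{1/\alpha}-1\}$. Call a set \emph{separated} if $d(i,j)\ge\gamma_0\min\{l_i,l_j\}$ for all distinct $i,j$ in it.

\begin{fact}[{\cite{BH}; see \cite[Thm.~1]{price}}]\label{F:strength}
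For $p'\ge p>0$, every $p$-$P$-feasible set can be partitioned into $O(p'/p)$ sets that are $p'$-$P$-feasible.
\end{fact}

\begin{fact}[{\cite[Thm.~6]{stoc}}]\label{F:sep}
Every feasible set is separated.
\end{fact}

\begin{fact}[{\cite[Thm.~3]{K11}}]\label{F:kess}
There is a constant $c_0>0$ such that a set $S$ is feasible if every $i\in S$ satisfies $\sum_{j\in S\setminus\{i\},\ l_j\le l_i}(l_j/d(i,j))^\alpha\le c_0$.
\end{fact}

Comparing volumes gives the \emph{packing bound}: in a separated set, $O(1+(r/\ell)^m)$ links of length at least $\ell$ have a node in a given ball of radius $r$. By Fact~\ref{F:sep}, this holds for an arbitrary $L$ with an extra factor $\opt(L)$.

\section{Limitations of Local Protocols}\label{sec:lower}

Call two links \emph{compatible} if they form a $P$-feasible set. We find many pairwise incompatible links in a feasible instance.

\begin{theorem}\label{T:lower}
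Fix $\gamma\ge 1$ and $\delta\in(0,1)$. For all $\Delta\ge2$, $t\ge0$ and every randomized $t$-round protocol, there is a feasible set of at most $\Delta$ links on the line that, with probability at least $1/2$, contains $\Omega(\lambda)$ pairwise incompatible links. This holds even if a coordinator who sees the whole instance first announces $t$ words to all links.
\end{theorem}

We start from the asymmetry between senders and receivers that underlies the bounds of~\cite{FKRV,H12}. A short link next to the sender of a long link is compatible with it only if their powers are similar. Next to the receiver, its power must be smaller by a prescribed factor. So in a chain of successively shorter compatible links, the last power is determined by the ends that the chain follows. Now consider a sub-instance that lies near the last link but has no neighbor in the chain. It cannot tell which ends were followed. Either it is incompatible with the last link, or it contains links at both candidate powers. We use a potential that gains in both cases.

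There are two ways in which the sub-instance might still learn about the chain. Its coordinates might reveal the route, so we confine the chain to a dense set of points that all make the same guess. Much longer links might relay the information, so we use a random instance with too many independent parts for their messages to help all of them.

\mypara{The Instance}
Let $k$ be a sufficiently large integer, and set
\begin{gather*}
c=\lceil 1/(1-\delta)\rceil,\qquad K=20(c+1),\qquad H_j=2(40K)^j,\qquad N=H_k,\\
\theta_j=(4N)^{j-k},\qquad q=(t+2)^2(4N)^{4k},\qquad Q=q^{4c}.
\end{gather*}
In particular, $q\ge2\gamma$ and $\theta_0q\ge4$. The \emph{points} are the numbers $\sum_{i=1}^N a_iQ^i$ with digits $a_i\in\{0,\dots,q-1\}$. A \emph{cell} $C$ of \emph{height} $x(C)=x$ consists of the points with prescribed digits $a_{x+1},\dots,a_N$. If $x\ge1$, it splits into $q$ \emph{subcells} of height $x-1$. If the smallest cell containing two distinct points has height $x$, their distance lies in $[Q^x/2,\,qQ^x]$. A link $v$ \emph{spans} the smallest cell containing its nodes, and $x(v)$ is the height of that cell.

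For every cell $C$ of positive height, independently choose a uniformly random link $v_C$ spanning $C$. The \emph{children} of $C$ are the maximal cells inside $C$ that contain no node of $v_C$. The \emph{gap} of a child $D$ is $x(C)-x(D)-1$. Define
\[
L(C)=\{v_C\}\cup\bigcup_{D\text{ a child of }C}L(D),
\]
with $L(D)=\emptyset$ at height $0$. The instance $L$ is $L(C)$ for the cell $C$ of height $N$. The identifier of a link is the coordinate of its sender. Every cell has a fixed number of children of each height, so $n$ does not depend on the random choices. Also, $n\le q^N/2$.

\begin{lemma}\label{L:geometry}
\emph{(a)} Links spanning disjoint cells are not adjacent.
\emph{(b)} If $D$ is a child of $C$ with gap $e$, then no link $u\in L(D)$ with $x(u)\le x(C)-1-ce$ is adjacent to $v_C$.
\emph{(c)} $L$ is feasible.
\end{lemma}
\begin{proof}
(a) If $x$ is the larger height, the links are at distance at least $Q^{x+1}/2>\gamma qQ^x$.

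(b) Let $x=x(C)$. The nodes of $v_C$ lie outside $D$, so $d(u,v_C)\ge Q^{x-e}/2$. The adjacency threshold is at most $\gamma qQ^{x-(1-\delta)(1+ce)}\le\gamma q^{-3}Q^{x-e}$, which is smaller.

(c) Let $p$ be a node of $i\in L$. Any other link $j\in L$ with $l_j\le l_i$ spans a cell that avoids $p$. Suppose the smallest cell containing $p$ and $j$ has height $y$, and $x(j)=y-f$. Given $y$ and $f\ge1$, there are at most $q^f$ such links. For each of them, the ratio of $l_j$ to its distance from $p$ is at most $2qQ^{-f}\le 1$. So the sum in Fact~\ref{F:kess} is at most $2N\sum_{f\ge1}2q(q/Q)^f\le 8Nq^2/Q\le c_0$.
\end{proof}

\mypara{Contexts}
Until the end of the proof, fix a deterministic protocol without a coordinator. Extend it arbitrarily to inputs that never occur. Each link sends $B\le tN\lceil\log q\rceil$ bits in total.

A \emph{context} for $C$ is a set $\kappa$ of links spanning distinct cells that strictly contain $C$, together with a $B$-bit string for each of these links. A cell has at most $Z=(q^{2N}2^{B+1})^N$ contexts. In the \emph{run} $(C,\kappa)$, the links of $L(C)$ execute the protocol in the conflict graph of $L(C)\cup\kappa$, with the true values of $n,\Delta,t$, while the links of $\kappa$ send their prescribed strings.

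\begin{lemma}\label{L:context}
Let $D$ be a descendant of $C$. On $L(D)$, the run $(C,\kappa)$ agrees with the run $(D,\kappa')$ for some context $\kappa'$. If no edge joins $L(D)$ to $L(C)\setminus L(D)$, we can take $\kappa'=\kappa$.
\end{lemma}
\begin{proof}
By Lemma~\ref{L:geometry}(a), every neighbor of $L(D)$ in $L(C)\setminus L(D)$ spans a cell that strictly contains $D$. Add these neighbors to $\kappa$, with the strings they send in the run $(C,\kappa)$. The two runs then agree, by induction on the rounds.
\end{proof}

\mypara{Witnesses}
The \emph{level} of a link in a run is $g(u)=\frac1\alpha\log_QP(u)$. Suppose $u,v$ are compatible, and $s_v$ and $r_u$ lie in a common cell of height $y$. Then $a_P(v,u)\le1$ gives $Q^{g(v)-g(u)}\le 2qQ^{y-x(u)}$, and hence
\begin{equation}\label{E:level}
g(v)-g(u)\le y-x(u)+1 .
\end{equation}
We compare levels modulo $2N$, so that a union bound over rounded levels is possible. Let $\|z\|$ be the distance from $z$ to the nearest multiple of $2N$. For a set $A$ of links, let $\nu_j(A)$ be the number of indices $i\in\{1,\dots,j\}$ such that
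\[
H_i/4\le\|g(u)-g(v)\|\le H_i\quad\text{for some }u,v\in A.
\]
A \emph{$j$-witness} is a set $A$ of pairwise incompatible links with $|A|+\nu_j(A)\ge j+1$.

\begin{lemma}\label{L:forest}
A $j$-witness has at least $1+j/2$ links.
\end{lemma}
\begin{proof}
Choose one pair for each index counted by $\nu_j(A)$. These pairs are distinct, and they form a forest on $A$. Indeed, a cycle with largest index $i$ would give $H_i/4\le\sum_{i'<i}H_{i'}$ by the triangle inequality, which is false. Thus $\nu_j(A)\le|A|-1$.
\end{proof}

A nonempty set $E\subseteq C$ is \emph{$\theta$-thick in $C$} if $|E\cap D|\ge\theta|D|$ for every cell $D\subseteq C$ that meets $E$. For such a $D$, the set $E\cap D$ is $\theta$-thick in $D$. If $D$ has positive height, at least $\theta q$ of its subcells meet $E$.

\begin{lemma}\label{L:thick}
Every $E\subseteq C$ with $|E|>N\theta|C|$ has a subset that is $\theta$-thick in $C$.
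\end{lemma}
\begin{proof}
While some cell $D\subseteq C$ has $0<|E\cap D|<\theta|D|$, remove $E\cap D$ from $E$. Each cell is treated at most once, and cells of height $0$ never are. Each positive height accounts for at most $\theta|C|$ removed points, so $E$ stays nonempty.
\end{proof}

\mypara{Finding a Witness}
Say that $(C,\kappa,E)$ is \emph{$j$-good} if the run $(C,\kappa)$ has a $j$-witness $A\subseteq L(C)$ whose links have both nodes in $E$ and have height greater than $x(C)-H_j$.

\begin{lemma}\label{L:main}
Let $0\le j\le k$, let $C$ be a cell of height $x\ge H_j$, let $\kappa$ be a context for $C$, and let $E$ be $\theta_j$-thick in $C$. Condition on any choice of the links $v_D$ with $x(D)\le x-H_j$. Then $(C,\kappa,E)$ fails to be $j$-good with probability at most $\varepsilon_j=Z^{2j}\exp(-\theta_0^3q/4)$.
\end{lemma}
\begin{proof}
We use induction on $j$. Any single link is a $0$-witness. Given $v_C$, at least $\theta_0q-2\ge\theta_0q/2$ children of height $x-1$ meet $E$. Independently for each such child $D$, both nodes of $v_D$ lie in $E$ with probability at least $\theta_0(\theta_0-1/q)\ge\theta_0^2/2$. This proves the case $j=0$.

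For $j\ge1$, put
\[
H=H_{j-1},\qquad G=20H,\qquad x_i=x-iG\quad(0\le i\le K),\qquad y=x_K-cG .
\]
Then $H_j=2KG$ and $y-H\ge x-H_j$.

\emph{Step 1: the guesses made at height $y$.}
Let $D\subseteq C$ be a cell of height $y$ that meets $E$. If $(D,\kappa,E\cap D)$ is $(j-1)$-good, let $A_D$ be a witness that shows it. Otherwise let $A_D=\emptyset$. For an integer $z\in[0,2N)$, put $z_{\mathsf s}=z$ and $z_{\mathsf r}=z-(K-1)G$. A link $u$ \emph{matches} a number $z'$ if $\|g(u)-z'\|\le KG/5$. Relative to $z$, give $D$ the label $\mathsf s$ if some link of $A_D$ matches $z_{\mathsf r}$ in the run $(D,\kappa)$. Otherwise give it the label $\mathsf r$.

Let $F\subseteq C$ be a cell of height $x_1$ that meets $E$. For some label $\sigma(F,z)$, at least half of $E\cap F$ lies in cells with that label. These points number at least $\theta_j|F|/2=2N\theta_{j-1}|F|$. By Lemma~\ref{L:thick}, they include a set $E(F,z)$ that is $\theta_{j-1}$-thick in $F$. We make all these choices by fixed rules, so they depend only on the random links of height at most $y$.

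\emph{Step 2: a union bound.}
Consider the following triples:
\begin{enumerate}
\item[(i)] $(C,\kappa,E)$;
\item[(ii)] $(D,\kappa,E\cap D)$, for all $D$ as in Step 1;
\item[(iii)] $(C',\kappa',E(F,z)\cap C')$, for all $F$ and $z$ as in Step 1, all cells $C'\subseteq F$ that meet $E(F,z)$ and have height in $\{x_1,\dots,x_K\}$, and all contexts $\kappa'$ for $C'$.
\end{enumerate}
By induction, each of them fails to be $(j-1)$-good with probability at most $\varepsilon_{j-1}$. For (iii), note that $y\le x(C')-H$, so the conditioning in the induction hypothesis determines $E(F,z)$. Since $C'$ determines $F$, there are at most $1+q^N+2q^N\cdot2N\cdot Z\le Z^2$ events. So with probability at least $1-\varepsilon_j$, all the triples are $(j-1)$-good.

Assume that they are, and suppose for contradiction that $(C,\kappa,E)$ is not $j$-good. From now on, powers and levels refer to the run $(C,\kappa)$. Every link selected below has its nodes in $E$ and height greater than $x-H_j$. Therefore, whenever we select a $(j-1)$-witness $A$ and a link $v\notin A$, some link of $A$ is compatible with $v$. Otherwise $A\cup\{v\}$ would be a $j$-witness.

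\emph{Step 3: a compatible chain.}
Let $C_0=C$. By (i), some $v_0\in L(C_0)$ has its nodes in $E$ and height greater than $x_0-H$. Consider the cell of height $x_1+1$ around the sender of $v_0$. It does not contain the receiver, and at least four of its subcells meet $E$. Let $C_1$ be one of these that avoids the sender. Then $C_1$ is a child of the cell spanned by $v_0$. We say that it lies \emph{next to} the sender. Choose $z$ with $\|g(v_0)-z\|\le1$, and let $\sigma=\sigma(C_1,z)$ and $E'=E(C_1,z)$.

Suppose that $1\le i\le K$ and that $C_i\subseteq C_1$ is a descendant of $C$ that has height $x_i$ and meets $E'$. By Lemma~\ref{L:context} and (iii), $L(C_i)$ contains a $(j-1)$-witness with nodes in $E'$ and heights greater than $x_i-H$. Let $v_i$ be a link of this witness that is compatible with $v_{i-1}$. If $i<K$, choose as above a child $C_{i+1}$ of the cell spanned by $v_i$ that has height $x_{i+1}$ and meets $E'$. Take it next to the sender of $v_i$ if $\sigma=\mathsf s$, and next to the receiver if $\sigma=\mathsf r$.

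Both $v_i$ and $v_{i+1}$ lie in $C_i$, and $v_{i+1}$ shares a cell of height $x_{i+1}+1$ with the chosen node of $v_i$. Applying \eqref{E:level} in both directions gives
\[
g(v_i)-g(v_{i+1})\in
\begin{cases}
[-H,\ H+1]&\text{next to the sender,}\\
[G-H-1,\ G+H]&\text{next to the receiver.}
\end{cases}
\]
The first step is next to a sender and the other $K-1$ steps follow $\sigma$. Hence
\begin{equation}\label{E:end}
\|g(v_K)-z_\sigma\|\le2KH+1 .
\end{equation}

\emph{Step 4: a sub-instance that does not hear the chain.}
Starting at $C_K$, repeatedly move to a child of gap $0$ that meets $E'$, until a cell $D$ of height $y$ is reached. This is possible because at least four subcells meet $E'$, and only two subcells are not children. On the path from $C$ to $D$, each step before $C_K$ starts above height $x_K$ and has gap less than $G$. Each later step has gap $0$. By Lemma~\ref{L:geometry}(a,b), no edge joins $L(D)$ to $L(C)\setminus L(D)$. By Lemma~\ref{L:context}, the powers in $L(D)$ are those of the run $(D,\kappa)$. In particular, $A_D$ is a $(j-1)$-witness, by (ii).

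Thus some $u\in A_D$ is compatible with $v_K$. Both links lie in $C_K$, so \eqref{E:level} gives $|g(u)-g(v_K)|\le cG+H$. With \eqref{E:end},
\[
\|g(u)-z_\sigma\|\le 2KH+(c+1)G=KG/10+KG/20,
\]
so $u$ matches $z_\sigma$. Since $D$ meets $E'$, its label is $\sigma$. The definition of the labels now rules out $\sigma=\mathsf r$. Hence $u$ matches $z_{\mathsf s}$, and some $u'\in A_D$ matches $z_{\mathsf r}$. As $\|z_{\mathsf s}-z_{\mathsf r}\|=(K-1)G$ and $K\ge10$, we get
\[
H_j/4=KG/2\le\|g(u)-g(u')\|\le2KG=H_j .
\]
So $\nu_j(A_D)=\nu_{j-1}(A_D)+1$, and $A_D$ is a $j$-witness. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:lower}]
Fixing the coins and the announcement of the coordinator gives a deterministic protocol. Apply Lemma~\ref{L:main} to it with $j=k$, the cell of height $N$, the empty context, and the set of all points. There are $2^B\le Z$ announcements. So for each outcome of the coins, there is a $k$-witness under every announcement, except with probability $Z^{2k+1}\exp(-\theta_0^3q/4)$. This is at most $1/2$ for large $k$, because
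\[
(2k+1)\log Z=O\big(k(t+2)N^2\log q\big)=O\big((t+2)^2N^5\big),\qquad \theta_0^3q=(t+2)^2(4N)^k .
\]
By averaging, some fixed instance has a $k$-witness with probability at least $1/2$ over the coins. The instance is feasible by Lemma~\ref{L:geometry}(c), and the witness has more than $k/2$ links by Lemma~\ref{L:forest}.

The lengths and the number of links lie in $[1,Q^{N+1}]$, and $\log Q^{N+1}\le2^{O(k)}\log(t+2)$. If $\lambda$ exceeds a suitable constant, we can therefore take $k=\Omega(\lambda)$ with $Q^{N+1}\le\Delta$. Otherwise a single link proves the theorem.
\end{proof}

\section{Approximations Based on Local Censuses}\label{sec:upper}

We now match the lower bound. We divide the links into groups, so that each nontrivial group lies in the neighborhood of a single longer link. That link broadcasts a rounded description of the group, from which all members compute the same near-optimal powers. The size of a group is tied to how deep it lies inside such a neighborhood, as in a Whitney decomposition. This lets us merge the schedules of the groups.

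In this section, assume $\delta>\delta^*=\alpha/(2\alpha-m)$, and fix $\tau,\eta$ with $\delta^*<\tau<\eta<\delta$. Write $M=\opt(L)$. Two links \emph{clash} if they are adjacent in $\cG_1^\eta$.

\mypara{Two Estimates}
A \emph{site} is a pair $(z,l)\in\mathbb{R}^m\times(0,\infty)$. The site of link $u$ is $(s_u,l_u)$, and we apply functions of sites to links accordingly. We use the following variant of hyperbolic distance:
\[
h\big((z,l),(z',l')\big)=\log\frac{|z-z'|+\max\{l,l'\}}{\min\{l,l'\}} .
\]
It satisfies the triangle inequality. Indeed, for three sites $(z_i,l_i)$, the product of the numerators for the pairs $12$ and $23$ is at least $l_2$ times the numerator for $13$. The product of their denominators is at most $l_2$ times the denominator for $13$.

The first estimate is the annulus argument of~\cite{price}, with some room left in the exponents.

\begin{lemma}\label{L:far}
There is a constant $\mu>0$ such that if $S$ is separated and $i\notin S$ clashes with no link of $S$, then
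\[
\sum_{j\in S}2^{\mu h(i,j)}\,\frac{l_j^{\tau\alpha}l_i^{(1-\tau)\alpha}}{d(i,j)^\alpha}=O(1).
\]
\end{lemma}
\begin{proof}
Scale so that $l_i=1$. For an integer $a$, let $r_a=2^{\eta a}$ if $a\ge0$ and $r_a=2^{(1-\eta)a}$ if $a<0$. Classify the links by the conditions $2^a\le l_j<2^{a+1}$ and $2^zr_a<d(i,j)\le2^{z+1}r_a$. Since there is no clash, only integers $z\ge0$ occur. In class $(a,z)$ we have $h(i,j)\le|a|+z+O(1)$. By the packing bound, the class has $O(2^{mz})$ links if $a\ge0$, and $O(2^{m(\eta|a|+z)})$ links if $a<0$. Without the factor $2^{\mu h}$, its contribution is
\[
O\big(2^{-\alpha(\eta-\tau)a-(\alpha-m)z}\big)\quad\text{or}\quad
O\big(2^{-(\eta(\alpha-m)-(1-\tau)\alpha)|a|-(\alpha-m)z}\big),
\]
respectively. The three rates of decay are positive, because $\eta>\tau>\delta^*$ and $\alpha>m$. Take $\mu$ to be half of the smallest.
\end{proof}

\begin{lemma}\label{L:range}
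There is an integer constant $c_1$ such that, for every integer $R\ge1$, a feasible set whose lengths differ by a factor of at most $2^R$ can be partitioned into $O(1)$ sets that are $3^\alpha\beta$-$P$-feasible, for some $P$ with values in $\{2^0,2^1,\dots,2^{c_1R}\}$.
\end{lemma}
\begin{proof}
Scale the lengths into $[2^{-R},1]$. Assign each link to the unit grid cube containing its sender. Split the cubes into $3^m$ classes by their coordinates modulo $3$, and consider one class. Take feasible powers and rescale them within each cube to have sum $1$.

The affectance on a link $i$ from its own cube is still at most $1$. All senders of that cube are within $1+\sqrt m$ of $r_i$, so
\[
P(i)/l_i^\alpha\ge\max\big\{P(i),\ (1-P(i))/(1+\sqrt m)^\alpha\big\}=\Omega(1).
\]
The other cubes of the class deliver total power at most $\sum_{z\in3\mathbb{Z}^m\setminus\{0\}}(|z|_\infty-2)^{-\alpha}=O(1)$ at $r_i$. So the total affectance on $i$ is $O(1)$, and $\Omega(2^{-\alpha R})\le P(i)\le1$. Round the values of $P$ to powers of two, scale them by a common factor, and apply Fact~\ref{F:strength}.
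\end{proof}

\mypara{Blocks and Groups}
Let $c_2=c_1+\alpha$, and fix an integer $\Lambda\ge\max\{m+6,\ 2c_2/\mu\}$. Let $T=\max\{1,c_3\log(t+2)\}$, where the constant $c_3>0$ is chosen below. For a link $v$, let $d(z,v)$ be the distance from $z$ to the nearer node of $v$, and define
\[
\varphi_v(z,l)=\min\left\{\log\frac{l_v^\delta\, l^{1-\delta}}{l+d(z,v)},\ \ T-\log\frac{l_v}{l}\right\},
\qquad \rho=\max_{v\in L}\varphi_v .
\]
Both $\log l$ and $\log(l+d(z,v))$ are $1$-Lipschitz with respect to $h$. Hence $\varphi_v$ and $\rho$ are $2$-Lipschitz. If $\varphi_v(z,l)>0$, then
\begin{equation}\label{E:seen}
2^{-T}l_v<l<l_v\qquad\text{and}\qquad d(z,v)<l_v^\delta l^{1-\delta},
\end{equation}
so every link with site $(z,l)$ is a neighbor of $v$ in $\cG_\gamma^\delta$.

A \emph{block} of \emph{scale} $R\in\{1,2,4,\dots\}$ is a set of sites $U\times[2^b,2^{b+R})$. Here $b\ge0$ is a multiple of $R$, and $U$ is a half-open dyadic cube of side $w=2^{b+(\Lambda+1)R}$. We call $w$ the \emph{width} of the block. Each block lies in a unique \emph{parent} block of scale $2R$, and has $h$-diameter at most $2\Lambda R$. Fix a site in each block as its center.

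A link $v$ \emph{covers} a block of scale $R$ if $\varphi_v\ge16\Lambda R$ at the center. In that case $\varphi_v\ge12\Lambda R$ on the whole block, and $T\ge12\Lambda R$. The \emph{home} of a link is the largest covered block containing its site. If there is none, the home is the block of scale $1$ containing the site. Distinct homes are disjoint. The links with a common home form a \emph{group}.

Let $R_u$ and $w_u$ be the scale and width of the home of $u$. The parent of the home is not covered, so
\begin{equation}\label{E:rho}
\rho(u)\le32\Lambda R_u+2\cdot4\Lambda R_u=40\Lambda R_u .
\end{equation}
If $R_u\ge2$, then also $\rho(u)\ge12\Lambda R_u$. Since $\rho$ is $2$-Lipschitz, all links $u,v$ satisfy
\begin{equation}\label{E:whitney}
R_u\le4R_v+h(u,v)/(6\Lambda).
\end{equation}

\mypara{The Protocol}
Fix a power of two $\epsilon$ with $4\sqrt m\,\epsilon\le\gamma_0$. The \emph{type} of a link in the block $U\times[2^b,2^{b+R})$ is the pair of dyadic cubes of side $\epsilon2^b$ that contain its sender and its receiver. The \emph{census} of the block gives the number of its links of each possible type, using one word per type.

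Each link $v$ broadcasts the census of every block that it covers. By \eqref{E:seen}, it knows all links in these blocks. The list of blocks and types depends only on $v$, so its neighbors can parse the message.

To bound the length of the message, note that \eqref{E:seen} leaves $O(T^2)$ choices of $(b,R)$. Given these, a type determines its block. The two cubes of the type have side at least $\epsilon2^{-T}l_v$ and lie within $O(l_v)$ of $s_v$. So $v$ sends $O(T^22^{2mT})$ words, and none if $T<12\Lambda$. This is at most $t$ when $c_3$ is small enough.

Each link $u$ can find its home, because every link covering a block that contains the site of $u$ is a neighbor of $u$. If the home is not covered, $u$ outputs $l_u^{\tau\alpha}$. Otherwise $u$ hears the census of its home. The other links of its type are its neighbors, so it also knows its \emph{rank} within the type, by identifier.

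A \emph{plan} for the census assigns a slot and a power $2^{\tau\alpha b+e}$, with $e\in\{0,\dots,c_1R\}$, to each pair of a type and a rank. We require every slot to be feasible with these powers, for every ranked set of links in the block that has this census. All links of the group select the lexicographically first plan with the fewest slots, and output the powers that it gives them.

\begin{lemma}\label{L:local}
The output $P$ satisfies $|\log(P(u)/l_u^{\tau\alpha})|\le c_2R_u$ for all $u$. Each group can be partitioned into $O(M)$ sets that are $P$-feasible.
\end{lemma}
\begin{proof}
The first claim is immediate. A group with an uncovered home has $O(M)$ links by the packing bound, and we use singletons.

For a covered home, restrict an optimal schedule to the group, refine it by Lemma~\ref{L:range}, and multiply the powers by $2^{\tau\alpha b}$. In each of the $O(M)$ resulting sets, any two nodes are at distance at least $\gamma_02^b$, by Fact~\ref{F:sep}. Replacing the links by others of the same types moves each node by at most $\gamma_02^b/4$. This multiplies each distance by a factor in $[1/2,3/2]$, and each affectance by at most $3^\alpha$. Thus there is a plan with $O(M)$ slots.
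\end{proof}

We call the sets of Lemma~\ref{L:local} \emph{local slots}.

\mypara{Merging the Groups}
Let $u,v$ be in different groups, and put $R^*=\max\{R_u,R_v\}$. They are \emph{near} if $h(u,v)\le2\Lambda R^*$ and $|s_u-s_v|\le\max\{w_u,w_v\}$. Otherwise they are \emph{far}. If $h(u,v)\le\Lambda R^*$, then $|s_u-s_v|\le2^{\Lambda R^*}\min\{l_u,l_v\}\le\max\{w_u,w_v\}$. Hence
\begin{equation}\label{E:farpair}
h(u,v)>\Lambda R^*\quad\text{for every far pair.}
\end{equation}
Order the groups by non-increasing width.

\begin{lemma}\label{L:merge}
For each group $S$, only $O(1)$ earlier groups contain a link that is near a link of $S$. The other earlier groups together contain $O(M\lambda)$ links that clash with a link of $S$.
\end{lemma}
\begin{proof}
Let the home of $S$ be $U\times[2^b,2^{b+R})$, with width $w$. Suppose $u\in S$ is near a link $v$ of an earlier group. By \eqref{E:whitney}, $R^*\le4\min\{R,R_v\}+R^*/3$, so the two scales differ by a factor of at most $6$. Also, $|\log(l_v/l_u)|\le12\Lambda R$. This leaves $O(1)$ choices for the scale and the length interval of the home of $v$. Its cube has side $w_v\ge w$ and is within distance $w_v$ of $U$, which again leaves $O(1)$ choices.

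Next, consider any far pair $u,v$ that clashes, with $l_v\ge l_u$, and put $X=\log(l_v/l_u)$. Then $|s_u-s_v|\le3l_v\le w_v$, so
\[
2\Lambda R_u<h(u,v)\le X+2 .
\]
It follows that $w_v>l_v>w_u$, so the longer link is in the earlier group. It therefore suffices to count the links $v$ that arise in this way with $u\in S$.

Let $\ell=2^{b+R}$ and $Y=\log(l_v/\ell)$. Then $X-R\le Y\le X$, so $Y\ge\frac32\Lambda R$ and $Y\ge X/2$. Since $l_u+d(s_u,v)\le3l_v^\eta l_u^{1-\eta}$, the first term of $\varphi_v(u)$ is at least $(\delta-\eta)X-2$. If $X\le T/2$, the second term is at least $X$, and then \eqref{E:rho} gives $X=O(R)$. Consequently,
\begin{equation}\label{E:ranges}
Y\in\left[\tfrac32\Lambda R,\ O(R)\right]\ \cup\ \left[T/4,\ \log\Delta\right].
\end{equation}
Put $\zeta=\max\{\eta,2/3\}<1$. Recall that $w=\ell2^{\Lambda R}$. Some node of $v$ is within
\[
\sqrt m\,w+\ell+\ell2^{\eta Y}=O(\ell2^{\zeta Y})
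\]
of a fixed point of $U$. So for any $Y_0$, the links $v$ with $Y\in[Y_0,Y_0/\zeta]$ have length at least $\ell2^{Y_0}$ and have a node in a fixed ball of radius $O(\ell2^{Y_0})$. By the packing bound, there are $O(M)$ of them. Since $T=\Theta(\log(t+2))$, the set in \eqref{E:ranges} is covered by $O(\lambda)$ such intervals.
\end{proof}

\mypara{The Price of the Protocol}
It remains to color the local slots and to bound the interference within a color.

\begin{theorem}\label{T:upper}
Let $\alpha>m$, $\beta>1$, $\gamma\ge1$ and $\alpha/(2\alpha-m)<\delta<1$. For all $\Delta\ge2$ and $t\ge0$, there is a deterministic $t$-round protocol, with unlimited local computation, whose powers satisfy $\opt_P(L)=O(\lambda)\cdot\opt(L)$ for every instance $L$ in $\mathbb{R}^m$.
\end{theorem}
\begin{proof}
Process the groups in order. Give distinct colors to the local slots of the current group $S$. Avoid the colors of all earlier links that are near a link of $S$ or clash with one. By Lemmas~\ref{L:local} and~\ref{L:merge}, a palette of $O(M\lambda)$ colors suffices.

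Two links of the same color either share a local slot, or are far and do not clash. In particular, each color class is separated. Fix a link $i$. Its own local slot contributes affectance at most $1/\beta$. For any other link $j$ of its color, Lemma~\ref{L:local} and \eqref{E:farpair} give
\[
a_P(j,i)\le2^{2c_2\max\{R_i,R_j\}}\,\frac{l_j^{\tau\alpha}l_i^{(1-\tau)\alpha}}{d(i,j)^\alpha}
\le2^{\mu h(i,j)}\,\frac{l_j^{\tau\alpha}l_i^{(1-\tau)\alpha}}{d(i,j)^\alpha}.
\]
These terms sum to $O(1)$ by Lemma~\ref{L:far}. By Fact~\ref{F:strength}, each color class splits into $O(1)$ sets that are $P$-feasible.
\end{proof}

\begin{corollary}\label{C:hops}
Under the assumptions of Thm.~\ref{T:upper}, let the power of each link be an arbitrary function of the links within $r$ hops of it in $\cG_\gamma^\delta$. The best possible price is $\Theta(\log\log\Delta)$ for $r=1$, and $\Theta(1)$ for $r\ge2$.
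\end{corollary}
\begin{proof}
The case $r=1$ is the case $t=0$ of Thms.~\ref{T:lower} and~\ref{T:upper}. In the protocol above, the words sent by a link depend only on its initial knowledge. So each output is determined by the links within two hops, whatever the value of $t$. Take $t\ge\Delta$.
\end{proof}

\section{A Note on the Choice of Conflict Graph}\label{sec:note}

Thm.~\ref{T:lower} holds for all $\delta\in(0,1)$, while Thm.~\ref{T:upper} needs $\delta>\delta^*$. This threshold is where the graph begins to capture interference under the schemes $P_\tau(i)=l_i^{\tau\alpha}$. For $\delta<\delta^*$, no choice of $\tau$ and $\gamma$ makes all independent sets of $\cG_\gamma^\delta$ $P_\tau$-feasible.

To see this, take a link of length $\ell\to\infty$. If $\tau>\delta$, a non-adjacent unit link at distance $\Theta(\ell^\delta)$ from its sender suffers affectance $\Theta(\ell^{(\tau-\delta)\alpha})$, which is unbounded. If $\tau\le\delta$, place a grid of $\Theta(\ell^{\delta m})$ unit links at distance $\Theta(\ell^\delta)$ from its receiver, spaced so that the whole set is independent. The affectance on the long link is
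\[
\Theta\big(\ell^{\delta m+(1-\tau-\delta)\alpha}\big)=\Omega\big(\ell^{\alpha-\delta(2\alpha-m)}\big),
\]
which is also unbounded. For $m>1$, the smaller threshold $\delta_0$ stated in Thm.~8 of the February 2015 version of~\cite{price} should therefore be replaced by $\delta^*$. The $O(\log\log\Delta)$ bound of that paper is unaffected. We have not determined the price of $t$-round protocols for all $t$ when $\delta\le\delta^*$.

\end{document}
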